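# A Quadratic Threshold for Efficient Feature Selection in Model-based Reinforcement Learning, under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when an agent can find the $k$ relevant features among $d$ candidates with both few episodes and little computation. The state space is listed explicitly. Action effects follow a sparse multinomial logistic model, with probabilities bounded below. At each step, some policy unknown to the agent satisfies a restricted eigenvalue condition of order $t$. For $t\ge64k$, a number of episodes logarithmic in $d$ and polynomial in the other parameters suffices. For $t\ge256k^2$, it suffices in polynomial time. Our main result is that the quadratic order is necessary up to logarithmic factors. Under the randomized exponential time hypothesis, at order $k^2/\mathrm{polylog}(k)$ and eigenvalue $k^{-3}$, polynomial-time agents need more than $d^{1-\eta}$ episodes in the worst case, for every $\eta>0$. On the same problems, an unrestricted agent needs only $\mathrm{polylog}(d)$ episodes.

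## 1. Introduction

Structure learning methods for model-based reinforcement learning (RL) save samples by searching over sets of candidate features, at a high computational cost. Nguyen et al. (2013) proposed to avoid this search. Their agent plans in a compact state space and predicts action effects by multinomial logistic regression with group lasso, so planning and estimation are both cheap. Their analysis assumes suitable i.i.d. data. It leaves open whether an agent can also *collect* suitable data cheaply.

The usual meaning of "suitable" for the lasso is a restricted eigenvalue (RE) condition. Roughly, RE of order $t$ says that the data reveal every combination of $t$ features. We assume that such data can be collected, but we do not tell the agent how. For explicit state spaces, effect probabilities bounded below, and $k$ relevant features among $d$, the required number of episodes depends on $d$ as follows.

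| RE order attainable at each step | Unlimited time | Polynomial time |
|---|---|---|
| at least $256k^2$ | $O(\log d)$ | $O(\log d)$ |
| from $64k$ to $k^2/\mathrm{polylog}(k)$ | $O(\log d)$ | more than $d^{1-\eta}$, for every $\eta>0$ |

The upper bounds hide polynomial factors in the other parameters and follow from established techniques. The lower bound is the main contribution. It is a worst-case bound under the randomized exponential time hypothesis (ETH), and it holds with $k\le\log d$ and eigenvalue $k^{-3}$.

In our hard instances, group lasso and value iteration succeed after $\mathrm{polylog}(d)$ episodes once the right exploration policy is supplied. An efficient agent that must explore by itself does essentially no better than one that ignores the features. The proof rests on a new hardness result for matrices: one cannot efficiently distinguish a matrix with $k$ columns summing to zero from one satisfying RE of order nearly $k^2$.

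We first set up the model and prove the upper bounds. We then prove the result on matrices and apply it to exploration. A comparison with earlier work follows.

## 2. Method

Logarithms and entropies are in base 2, except in the log-loss. We use randomized ETH in the following form: no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $n$ clauses in time $2^{o(n)}$ (Impagliazzo et al., 2001).

### 2.1. CMDPs that can be explored

We use an episodic version of the situation calculus MDP (CMDP) of Nguyen et al. The states are listed in $H$ layers, and the start state is known. Taking action $a$ in state $s$ produces one of $K$ observed *effects* $e$. The next state and the reward are known functions of $(s,a,e)$. The total reward of an episode lies in $[0,1]$.

Each pair $z=(s,a)$ in layer $h$ has a known feature vector $x(z)\in[-1,1]^{d_h}$, and $d=\max_h d_h$. The effect has distribution
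$$P(e\mid z)\propto\exp\big((W_hx(z))_e\big).$$
The unknown matrix $W_h\in\mathbb R^{K\times d_h}$ has at most $k$ nonzero columns. Without loss of generality, each column sums to zero. We assume $P(e\mid z)\ge\rho>0$ throughout. To obtain one classifier per action, place the state features in a separate block for each action.

We write $\|V\|=\sum_i\|V_{\cdot i}\|_2$ for the group lasso norm. The *design* of a randomized policy $\pi$ at layer $h$ is $\mathbb E^\pi[x(z_h)x(z_h)^\top]$. A design $\Sigma$ satisfies $\mathrm{RE}(t,\kappa)$, where $0<\kappa\le1$, if
$$\|w\|_2\le\frac{\|w\|_1}{\sqrt t}+\sqrt{\frac{w^\top\Sigma w}{\kappa}}\qquad\text{for all }w.\tag{1}$$
This is the form of the condition established for Gaussian designs by Raskutti et al. (2010). It becomes stronger as $t$ grows. At $t=\infty$ it says that the smallest eigenvalue is at least $\kappa$.

A CMDP is **$(t,\kappa)$-explorable** if, for each layer, some policy has a design satisfying $\mathrm{RE}(t,\kappa)$. The agent knows the parameters, but not these policies. An agent is *efficient* if its running time is polynomial in the size of the CMDP, in $1/\kappa$ and $1/\rho$, and in the accuracy and confidence parameters $1/\epsilon$ and $\log(1/\delta)$.

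### 2.2. Group lasso with planned exploration

Algorithm 1 learns the layers in order. The estimates for earlier layers determine a polytope of estimated occupancies $\mu(z)$ at the current layer. There are two rules for choosing the next policy.

**Rule A.** Choose a policy whose estimated design satisfies $\mathrm{RE}(t,\kappa/2)$.

**Rule B.** Find an estimated occupancy $\mu$ and functions $g_1,\dots,g_{d_h}$ such that, for all $i$,
$$\Big\|\mathbf e_i-\sum_z g_i(z)x(z)\Big\|_\infty\le\frac1{8k},\qquad\sum_z\frac{g_i(z)^2}{\mu(z)}\le\frac4\kappa.\tag{2}$$
Choose a policy with estimated occupancy $\mu$. Here $\mathbf e_i$ is a standard basis vector, and $0/0=0$.

Rule B is a convex program of polynomial size. It is a version of the verifiable recovery condition of Juditsky and Nemirovski (2011). As usual, we suppress the numerical error in solving convex programs.

---
**Algorithm 1** Layerwise feature selection

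**for** $h=1,\dots,H$ **do**

1. Choose $\pi_h$ by Rule A or Rule B, and run it for $n_0$ episodes.
2. Let $\hat W_h$ minimize the average log-loss at layer $h$ plus $\lambda\|V\|$. The minimum is over matrices $V$ whose columns sum to zero and whose effect probabilities are at least $\rho$ throughout the layer.

**return** an optimal policy of the estimated CMDP.

---

**Theorem 1 (Sample Bound)** *Consider a $(t,\kappa)$-explorable CMDP and $\epsilon,\delta\in(0,1)$. Suppose that either $t\ge64k$ and Rule A is used, or $t\ge256k^2$ and Rule B is used. For suitable $\lambda$ and $n_0$, Algorithm 1 takes*
$$O\!\left(\frac{KH^3k^4}{\kappa^2\rho^2\epsilon^2}\log\frac{dKH}{\delta}\right)$$
*episodes. With probability at least $1-\delta$, it has $\|\hat W_h-W_h\|\le\epsilon/(4H)$ for all $h$ and returns an $\epsilon$-optimal policy.*

*The algorithm is efficient with Rule B. It is also efficient for $t\ge64k$ if policies satisfying $\mathrm{RE}(t,\kappa)$ are supplied in place of Rule A.*

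**[Proof]** Put $\alpha=\epsilon/(4H)$, $\Lambda^2=8k^2/\kappa$ and $\lambda=\alpha\rho/(384\Lambda^2)$. Assume inductively that all earlier layers have error at most $\alpha$. Their logits are then correct to within $\alpha$ at every pair. Under any policy, the true and estimated occupancies of layer $h$ therefore agree within a factor $e^{2\alpha H}\le2$.

In particular, some estimated occupancy $\mu$ has a design satisfying $\mathrm{RE}(t,\kappa/2)$, so Rule A is feasible. For this design, the right side of (1) is the support function of the compact convex set
$$\Big\{u+\sum_zg(z)x(z):\ \|u\|_\infty\le t^{-1/2},\ \sum_z g(z)^2/\mu(z)\le2/\kappa\Big\}.$$
This support function is at least $w_i$ for every $w$, so the set contains $\mathbf e_i$. Hence, for $t\ge256k^2$, program (2) is feasible with a factor of two to spare in both bounds.

Let $\Sigma$ be the true design of the chosen policy. For a matrix $\Delta$ with rows $\Delta_e$, put $Q(\Delta)=\sum_e\Delta_e^\top\Sigma\Delta_e$. Minkowski's inequality gives $\sum_e\|\Delta_e\|_1^2\le\|\Delta\|^2$. We claim that every set $I$ of at most $k$ columns satisfies
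$$\|\Delta_I\|\le\|\Delta\|/8+\Lambda\sqrt{Q(\Delta)}.\tag{3}$$

Under Rule A, or with a supplied policy, $\Sigma$ satisfies $\mathrm{RE}(t,\kappa/4)$. Applying this to each row gives $\|\Delta\|_F\le\|\Delta\|/\sqrt t+\sqrt{4Q(\Delta)/\kappa}$. Now (3) follows from $\|\Delta_I\|\le\sqrt k\|\Delta\|_F$.

Under Rule B, (2) and Cauchy–Schwarz give $|w_i|\le\|w\|_1/(8k)+\sqrt{8w^\top\Sigma w/\kappa}$. Applying this to each row gives $\|\Delta_{\cdot i}\|_2\le\|\Delta\|/(8k)+\sqrt{8Q(\Delta)/\kappa}$. Summing over $i\in I$ proves (3).

The rest is the standard lasso argument (Negahban et al., 2012). Take $n_0$ to be a large constant times $K\lambda^{-2}\log(dKH/\delta)$. By Hoeffding's inequality, with probability at least $1-\delta/H$:

- every column of the empirical loss gradient at $W_h$ has Euclidean norm at most $\lambda/2$;
- the empirical design is within $\lambda$ of $\Sigma$ in every entry.

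Let $\Delta=\hat W_h-W_h$, let $I$ be the support of $W_h$, and let $\hat Q$ be the empirical version of $Q$. The constraint set is convex, so all effect probabilities are at least $\rho$ on the segment from $W_h$ to $\hat W_h$. Since the columns of $\Delta$ sum to zero, the second derivative of the loss on this segment is at least $\rho\hat Q(\Delta)$. Optimality of $\hat W_h$ gives
$$\rho\hat Q(\Delta)+\lambda\|\Delta_{I^c}\|\le3\lambda\|\Delta_I\|.$$
Thus $\|\Delta\|\le4\|\Delta_I\|$, and (3) yields
$$\|\Delta\|^2\le64\Lambda^2Q(\Delta)\le64\Lambda^2\big(3\lambda\|\Delta\|/\rho+\lambda\|\Delta\|^2\big).$$
Since $64\Lambda^2\lambda\le1/2$, we get $\|\Delta\|\le384\Lambda^2\lambda/\rho=\alpha$. This completes the induction.

Finally, the true and estimated trajectory laws of any policy are within total variation $2\alpha H=\epsilon/2$. The returned policy is therefore $\epsilon$-optimal. ∎

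If every relevant column has norm greater than $2\alpha$, thresholding the estimated columns at $\alpha$ selects exactly the relevant features.

### 2.3. Hiding a sparse linear dependency

Rule B needs order $k^2$ because it examines one feature at a time. The next theorem shows that, under randomized ETH, no efficient test is substantially better.

**Theorem 2 (Gap Reduction)** *There is an absolute constant $c$ with the following property. For large $n$, put*
$$D=\lceil n^{1/6}\rceil,\qquad k=2D,\qquad t=k^2/(\log k)^c.$$
*A randomized algorithm, running in time $2^{O(n/\log n)}$, maps each 3-CNF formula with at most $n$ clauses to a matrix $T$ with entries in $\{0,\pm1\}$. Each column has exactly $D$ nonzero entries. The number of columns is a power of two, $N=2^{\Theta(n/\log n)}$, that depends only on $n$. Moreover:*

1. *If the formula is satisfiable, then some $k$ columns of $T$ sum to zero.*
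2. *With probability $1-o(1)$ over the random string, the matrix of every unsatisfiable formula satisfies*
$$\|w\|_2\le\frac{\|w\|_1}{\sqrt t}+2\sqrt D\,\|Tw\|_2\qquad\text{for all }w\in\mathbb R^N.\tag{4}$$

We use the quasi-linear PCP theorem (Ben-Sasson & Sudan, 2008; Dinur, 2007). It provides constants $c_0,\gamma>0$ and a polynomial-time map from 3-CNF formulas with at most $n$ clauses to 3-CNF formulas with at most $n\log^{c_0}n$ variables. Satisfiable formulas remain satisfiable. If the input is unsatisfiable, every assignment violates at least a $\gamma$ fraction of the output clauses.

Fix the parameters
$$m=\lceil\log^{c_0+2}n\rceil,\qquad r=\lceil\gamma^{-1}\ln D\rceil,\qquad L=2D^2.$$
Let $q$ be a multiple of $m$ with $n\log^{c_0}n\le q^2\le2n\log^{c_0}n$. For large $n$ we have $L+\log D\le q/(2m)$.

#### 2.3.1. Linear hashing of short lists

Draw $G_1,\dots,G_D$ independently and uniformly from $\mathbb F_2^{(q/m)\times q}$. These matrices are the only randomness in the reduction. They compress by a factor of $m$, yet on any short list most hashes can be decoded.

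**Lemma 1 (Decoding)** *With probability at least $1-2^{1-q}$, the following holds for every multiset $\mathcal X$ of at most $L$ binary matrices of a common shape with $q$ columns. There are maps $\mathrm{Dec}_1,\dots,\mathrm{Dec}_D$ into matrices of that shape such that*
$$\#\{(X,j)\in\mathcal X\times[D]:\ \mathrm{Dec}_j(XG_j^\top)\ne X\}\le4m|\mathcal X|\log L.$$

**[Proof]** *Subspaces.* We first show that, with the stated probability,
$$\sum_j\dim(U\cap\ker G_j)\le4m\dim U\quad\text{for all }U\subseteq\mathbb F_2^q\text{ with }\dim U\le L.\tag{5}$$
Suppose a subspace $U$ of dimension $u\ge1$ violates (5). Then there are $4mu$ pairs $(j,v)$ with $v\in U\cap\ker G_j$, such that the vectors paired with any one $j$ are linearly independent.

There are at most $2^{qu}$ choices of $U$ and $(D2^u)^{4mu}$ choices of the pairs. For a fixed choice, all the vectors lie in the required kernels with probability $2^{-4qu}$. Since $u+\log D\le q/(2m)$, the product of these three quantities is at most $2^{-qu}$. Summing over $u$ proves the claim. Assume (5) from now on.

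*Random vectors.* Write $\mathbb H$ for entropy and fix a subspace $U_0$ of dimension at most $L$. For a random vector $X$ in $U_0$, define
$$\Phi(X)=\sum_j\mathbb H(X\mid G_jX)-4m\,\mathbb H(X).$$
This is continuous in the law of $X$, so it attains a maximum $\Phi^*$. Let $X,X'$ be independent copies of a maximizer, and put $Y=X+X'$. The chain rule gives
$$2\mathbb H(X)=\mathbb H(Y)+\mathbb H(X\mid Y)$$
and
$$2\mathbb H(X\mid G_jX)=\mathbb H(Y,X\mid G_jY,G_jX)\le\mathbb H(Y\mid G_jY)+\mathbb H(X\mid Y,G_jX).$$
Therefore
$$2\Phi^*\le\Phi(Y)+\mathbb E_y\Phi(X\mid Y=y)\le\Phi(Y)+\Phi^*,$$
so $Y$ is also a maximizer.

Repeat this doubling. Each step squares the Fourier coefficients of the law, so the laws converge to the uniform law on a subspace $U\subseteq U_0$. By continuity, the limit is a maximizer. Its value is $\sum_j\dim(U\cap\ker G_j)-4m\dim U$, which is at most zero by (5). Thus $\Phi(X)\le0$ for every random vector taking at most $L$ values.

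*Random matrices.* Let $X$ be uniform on $\mathcal X$, with rows $X_1,X_2,\dots$. Given the earlier rows, each row takes at most $L$ values. Hence
$$\sum_j\mathbb H(X\mid XG_j^\top)\le\sum_b\sum_j\mathbb H(X_b\mid X_{<b},G_jX_b)\le4m\,\mathbb H(X)\le4m\log L.$$
Let $\mathrm{Dec}_j$ return a most likely value of $X$ given $XG_j^\top$, and define it arbitrarily on other inputs. A distribution with largest atom $p$ has entropy at least $\log(1/p)\ge1-p$. So $\mathrm{Dec}_j$ errs with probability at most $\mathbb H(X\mid XG_j^\top)$. Summing over $j$ proves the lemma. ∎

#### 2.3.2. The matrix

Apply the PCP theorem to the input formula. Arrange the variables of the result, padded if necessary, as a $q\times q$ binary matrix $Z$. Split its rows into $m$ groups $Z_1,\dots,Z_m$ of $q/m$ rows each.

We need sets $J_1,\dots,J_D\subseteq[m]$, each of size at most $3r$. An assignment *passes test $i$* if it satisfies all clauses whose variables lie in the groups $J_i$. We choose the sets so that
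$$\text{if the input is unsatisfiable, every assignment passes at most }m^3\text{ tests.}\tag{6}$$

To do so, call the set of groups met by a clause its *type*. There are at most $m^3$ types. Let $J_i$ be the union of the types of $r$ independent random clauses. Consider a family of types that accounts for at least a $\gamma$ fraction of the clauses. The set $J_i$ contains no member of the family with probability at most $(1-\gamma)^r\le1/D$. This happens for $m^3$ or more indices $i$ with probability at most $1/(m^3)!$.

There are at most $2^{m^3}<(m^3)!$ families, so some choice of the sets works for all of them. We find one by exhaustive search, in time $2^{D\,\mathrm{polylog}(n)}$. Applying this property to the types of the clauses that an assignment violates gives (6).

The rows of $T$ are indexed by triples $(i,j,\sigma)$. Here $i,j\in[D]$, and $\sigma$ is a tuple of $|J_i|+1$ binary matrices of size $(q/m)\times(q/m)$. There are two kinds of columns.

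- A **left column** is indexed by $(i,Y)$, where $Y=(Y_0,(Y_a)_{a\in J_i})$ consists of binary matrices of size $(q/m)\times q$. The partial assignment $(Y_a)_{a\in J_i}$ must pass test $i$, while $Y_0$ is arbitrary. For each $j$, the column has entry $+1$ in row
$$\big(i,\,j,\,(Y_0G_j^\top,(Y_aG_j^\top)_{a\in J_i})\big).$$
- A **right column** is indexed by $(j,V)$, where $V$ is any binary $q\times(q/m)$ matrix, with row groups $V_1,\dots,V_m$. For each $i$, the column has entry $-1$ in row
$$\big(i,\,j,\,(G_iV,(V_a)_{a\in J_i})\big).$$

All other entries are zero. A right column is meant to hold a hash of the entire assignment. The component $G_iV$ prevents right columns that differ in only a few bits from sharing most of their rows.

Let $N$ be the least power of two that is at least $2D\cdot2^{(3r+1)q^2/m}$. This bounds the number of columns, and $\log N=\Theta(n/\log n)$. Pad to exactly $N$ columns, giving each extra column ones in $D$ new rows of its own. Delete zero rows. The construction takes time $2^{O(n/\log n)}$.

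**Lemma 2 (Expansion)** *Suppose that the conclusion of Lemma 1 holds and the input is unsatisfiable. Put $\beta=m^3+4(3r+1)m\log L$. Then every set $I$ of at most $L$ columns touches at least $(D-\beta)|I|$ rows.*

**[Proof]** We discard some of the $D|I|$ nonzero entries of these columns, in four steps.

1. For each $i$, apply Lemma 1 to the stacked matrices $Y$ of the left columns $(i,Y)\in I$. Discard entry $j$ of a column if its $Y$ is decoded incorrectly at $j$.
2. For each $j$, apply Lemma 1 to the matrices $V^\top$ of the right columns $(j,V)\in I$. Discard entry $i$ of a column if its $V^\top$ is decoded incorrectly at $i$.
3. For each group $a$, apply Lemma 1 to the multiset of matrices $Y_a$ from all left columns $(i,Y)\in I$ with $a\in J_i$. Call the decoders $\mathrm{Dec}_{a,j}$. Discard entry $j$ of a left column if any of its $Y_a$ is decoded incorrectly at $j$.
4. For each right column $(j,V)\in I$, form the full assignment $\hat Z$ with $\hat Z_a=\mathrm{Dec}_{a,j}(V_a)$. Discard entry $i$ if $\hat Z$ passes test $i$.

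Steps 1 and 3 discard on average at most $4(3r+1)m\log L$ entries per left column. By (6), steps 2 and 4 discard on average at most $4m\log L+m^3$ entries per right column. So at least $(D-\beta)|I|$ entries remain. We show that they lie in distinct rows.

Two remaining left entries in one row have the same $i$, $j$ and $YG_j^\top$. By step 1, they belong to the same column. Likewise, by step 2, two remaining right entries in one row belong to the same column.

Suppose finally that remaining entries of $(i,Y)$ and $(j,V)$ share a row. Then $V_a=Y_aG_j^\top$ for all $a\in J_i$. By step 3, $\hat Z_a=Y_a$ for all these $a$. So $\hat Z$ passes test $i$, and the right entry was discarded in step 4, a contradiction.

Padding columns share no rows with other columns. ∎

**[Proof of Theorem 2]** Suppose that $Z$ is a satisfying assignment. For each $i$, take the left column with $Y_0=G_iZ$ and $Y_a=Z_a$. For each $j$, take the right column with $V=ZG_j^\top$. Then
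$$Y_0G_j^\top=G_iZG_j^\top=G_iV,\qquad Y_aG_j^\top=V_a.$$
The two entries belonging to each pair $(i,j)$ cancel. These $2D=k$ columns sum to zero.

Now suppose that the input is unsatisfiable and the conclusion of Lemma 1 holds. We convert expansion into (4), following Berinde et al. (2008). Since $\beta=O(m^3)$, we have $\beta\le D/4$ for large $n$.

Sort the coordinates of $w$ by decreasing magnitude. Split them into consecutive blocks $I_0,I_1,\dots$ of size $D^2$, the last possibly smaller. Let $R$ be the set of rows touched by $I_0$, so $|R|\le D^3$.

Call a nonzero entry *repeated* if an earlier column touches its row. By Lemma 2, the first $u\le D^2$ columns contain at most $\beta u$ repeated entries. Weight each entry by the magnitude of its coordinate of $w$. By summation by parts, the repeated entries of $I_0$ have total weight at most $\beta\|w_{I_0}\|_1$. The triangle inequality in each row then gives
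$$\|Tw_{I_0}\|_1\ge(D-2\beta)\|w_{I_0}\|_1.$$

For $b\ge1$, apply Lemma 2 to $I_0\cup I_b$. It shows that $I_b$ has at most $2\beta D^2$ entries in rows of $R$. Each of these has weight at most $\|w_{I_{b-1}}\|_1/D^2$. Therefore
$$D^{3/2}\|Tw\|_2\ge\|(Tw)_R\|_1\ge\frac D2\|w_{I_0}\|_1-2\beta\|w\|_1.$$

Every coordinate outside $I_0$ has magnitude at most $\|w\|_1/D^2$, so $\|w_{I_0^c}\|_2\le\|w\|_1/D$. Consequently
$$\|w\|_2\le\|w_{I_0}\|_1+\frac{\|w\|_1}D\le\frac{5\beta}D\|w\|_1+2\sqrt D\|Tw\|_2.$$
Since $\beta=O(\log^{3c_0+6}n)$ and $\log k=\Theta(\log n)$, this implies (4) with $c=6c_0+13$. ∎

### 2.4. Model-based RL below the threshold

Hardness of testing a design does not by itself make exploration hard, since an agent need not certify its data. We build a world in which a successful agent must nevertheless locate the hidden dependency.

**Theorem 3 (Hardness of Exploration)** *Assume randomized ETH, fix $\eta\in(0,1)$, and let $c$ be as in Theorem 2. Consider the CMDPs that*

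- *have two actions, two effects and $\rho=1/4$;*
- *have $k\le\log d$, $H\le2\log d$ and at most $d\log d$ states;*
- *are $(t,k^{-3})$-explorable, with $t=k^2/(\log k)^c\ge64k$.*

*No efficient agent returns a $1/5$-optimal policy with probability at least $2/3$, within $d^{1-\eta}$ episodes, on all such CMDPs with sufficiently large $d$.*

Theorem 1 solves this same class with $\mathrm{polylog}(d)$ episodes.

**[Proof]** Suppose such an agent exists. We use it to decide satisfiability in time $2^{O(n/\log n)}$. Fix the random string of Theorem 2, and assume that its second conclusion holds.

*The world.* Put $M=N^{\lceil2/\eta\rceil}$ and $d=MN$. Given $M$ formulas with at most $n$ clauses each, construct their matrices $T_1,\dots,T_M$. Let $\mathbf T$ be the block diagonal matrix that they form. It has $d$ columns and at most $Dd$ rows.

The agent descends a binary tree. Its actions choose the branches, and internal nodes have no features. At a leaf, both actions have the same feature vector $x$. The effect there is *success*, with reward 1, with probability $1/(1+e^{-\langle w,x\rangle})$. All other rewards are zero. Thus the last weight matrix has rows $w/2$ and $-w/2$.

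There are two kinds of leaves.

- **Base leaves.** Take the smallest Sylvester–Hadamard matrix with at least as many columns as $\mathbf T$ has rows, and delete the excess columns. For each of its rows $\chi$, make a leaf with $x=\mathbf T^\top\chi/D$.
- **Probe leaves.** For each block $b$ and each row $\chi$ of the $N\times N$ Sylvester–Hadamard matrix, make two leaves. Their features are $\pm\chi$ on block $b$ and zero elsewhere.

Complete the tree with leaves whose features are zero. All features lie in $[-1,1]$. There are at most $(k+2)d$ base and probe leaves, and $k=o(\log d)$. The bounds on $H$ and on the number of states follow for large $n$, as does $t\ge64k$.

*Explorability.* Suppose that exactly one formula, with index $b^*$, is satisfiable. Consider the policy that visits, with equal probability, a uniform base leaf or a uniform probe leaf of block $b^*$. By orthogonality, its design satisfies
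$$u^\top\Sigma u=\frac1{2D^2}\sum_b\|T_bu_b\|_2^2+\frac12\|u_{b^*}\|_2^2.$$
Apply (4) to every block $b\ne b^*$, and combine the blocks by Minkowski's inequality:
$$\|u\|_2\le\frac{\|u\|_1}{\sqrt t}+\Big(4D\sum_{b\ne b^*}\|T_bu_b\|_2^2+\|u_{b^*}\|_2^2\Big)^{1/2}\le\frac{\|u\|_1}{\sqrt t}+\sqrt{k^3\,u^\top\Sigma u}.$$
So the world is $(t,k^{-3})$-explorable, whatever its weights are.

*The agent must probe block $b^*$.* Let $v$ be the indicator vector of $k$ columns of this block that sum to zero. Consider the weights $w=v/k$ and $w=-v/k$. In both cases $|\langle w,x\rangle|\le1$, so both worlds belong to the class in the theorem.

Because $\mathbf Tv=0$, the effect is a fair coin at every leaf except the probes of block $b^*$. The all-ones Hadamard row shows that both worlds have optimal value $1/(1+e^{-1})>0.73$. On the other hand, the values of any one policy in the two worlds sum to 1. No policy is therefore $1/5$-optimal in both.

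Simulate the agent using a fair coin for every effect. This requires no knowledge of $b^*$ or $v$. The simulation has the law of either true interaction until the first probe of block $b^*$. Let $p$ be the probability of such a probe. Adding the agent's success probabilities in the two worlds gives
$$4/3\le2p+(1-p).$$
Hence $p\ge1/3$.

Each episode probes at most one block. The simulation thus outputs at most $d^{1-\eta}\le M^{1-\eta/2}$ blocks, and includes $b^*$ with probability at least $1/3$.

*Solving satisfiability.* Let $\varphi$ have at most $n/4$ clauses, and hence at most $3n/4$ variables. Fixing a prefix of its variables by unit clauses leaves at most $n$ clauses. Run Algorithm 2, cutting off any simulation that exceeds the agent's time or episode bound.

---
**Algorithm 2** Deciding satisfiability by exploration

Let $\mathcal P$ contain the empty prefix.

**for** each variable of $\varphi$ **do**

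1. Extend every prefix in $\mathcal P$ in both ways.
2. For each $j=0,\dots,\log M$, repeat the following $n$ times. Retain each extended prefix independently with probability $2^{-j}$. Pad the corresponding formulas to a list of $M$ with unsatisfiable formulas. Build their world and simulate the agent with fair coins.
3. Replace $\mathcal P$ by the prefixes whose blocks were probed in some simulation.

**accept** if an assignment in $\mathcal P$ satisfies $\varphi$.

---

After each round,
$$|\mathcal P|\le n(1+\log M)M^{1-\eta/2}\le M/2,$$
so the extended prefixes always fit into $M$ blocks.

Suppose that $\ell\ge1$ of the extended prefixes can be completed to satisfying assignments. Some $j$ has $1/2<\ell2^{-j}\le1$. For this $j$, exactly one of them is retained with probability at least $1/(2e)$. That prefix is then probed with probability at least $1/3$. So the round loses all completable prefixes with probability at most $(1-1/(6e))^n$.

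There are at most $n$ rounds. A satisfiable formula is therefore accepted with probability $1-o(1)$, and an unsatisfiable one is never accepted. The total time is polynomial in $d$, which is $2^{O(n/\log n)}$. This contradicts randomized ETH. ∎

Sampling every leaf solves these worlds in $O(d\log^2d)$ episodes without using the features, so the exponent of $d$ is tight for them. Since the tree only selects a leaf, the lower bound also holds for sparse logistic bandits with an explicit list of arms.

## 3. Related work

Nguyen et al. (2013) introduced the CMDP and its online group lasso learner. Later work on logistic transitions gives regret bounds that are polynomial in the number of features (Hwang & Oh, 2023; Boudart et al., 2026). Golowich et al. (2024a) obtain logarithmic dependence efficiently in sparse linear MDPs, which have a different transition structure.

Hao et al. (2020) explore in sparse bandits by maximizing the smallest eigenvalue of the design. Jang et al. (2022) improve on this with a coordinatewise criterion. Hao et al. (2021) treat sparse linear RL with a supplied exploratory policy. They also show that the existence of a policy that is exploratory on average over an episode is not enough. Our condition is imposed at every layer, and Theorem 1 combines these ideas layer by layer. Theorem 3 shows how far the eigenvalue assumption can be weakened before efficiency is lost.

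Golowich et al. (2024b) separate exploration from regression in block MDPs under a cryptographic assumption. Brukhim et al. (2025) construct a bandit class that is easy to fit but NP-hard to learn. Like theirs, our reduction watches for an informative query during a simulation. Here the world is listed explicitly, the estimator is convex, and the statistical guarantee comes from a standard lasso condition. Kelner et al. (2024) and Buhai et al. (2024) give average-case evidence for a gap between $k$ and $k^2$ samples in sparse regression. In our result, the gap between $k$ and $k^2$ concerns the order of the assumption, and the resulting gap in episodes is from $\mathrm{polylog}(d)$ to $d^{1-\eta}$.

Certifying sparse recovery conditions is NP-hard (Tillmann & Pfetsch, 2014). Hardness of approximation is known for the restricted isometry property (Natarajan & Wu, 2014; Weed, 2018) and for the sparsest vector in a subspace (Bhattiprolu et al., 2025). Evidence for a quadratic certification barrier comes from planted graph assumptions (Wang et al., 2016) and from low-degree polynomials (Ding et al., 2021). We know of no earlier worst-case reduction with a nearly quadratic gap between an exact sparse dependency and condition (1). Exactness matters here, because repeated sampling would expose an approximate dependency.

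Several tools in the proof are borrowed. Property (5) is a subspace design property (Guruswami & Xing, 2013). The passage from subspaces to entropy is a discrete Brascamp–Lieb inequality (Christ et al., 2013), which Brakensiek et al. (2025) applied to such designs. We proved it by a doubling argument in the style of Geng and Nair (2014). Large partial assignments appear as labels in Aaronson et al. (2014), and Karthik et al. (2019) use codes to check consistency. The random isolation in Algorithm 2 follows Valiant and Vazirani (1986). The new ingredients are the two-sided hashing construction, its expansion on unsatisfiable inputs, and the reduction to exploration.

## 4. Conclusions

Convex feature selection makes it cheap to use good data, but finding that data can remain intractable. For explicit sparse logistic CMDPs with effect probabilities bounded below, RE of order $k$ at each step is enough statistically, up to a constant factor. Under randomized ETH, polynomial-time exploration needs order $k^2$, up to logarithmic factors, to achieve a comparable number of episodes.

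The lower bound uses designed features and an eigenvalue of $k^{-3}$. It does not address constant eigenvalues or randomly generated irrelevant features. Whether it extends to designs satisfying a two-sided restricted isometry property is left open.
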